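# An exact stability criterion and Lipschitz estimates for relaxed stochastic stress-constrained weight minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Minimum weight trusses under a random load with finite second moment are studied in the relaxation of Evgrafov and Patriksson: a mean squared stress violation is bounded by a fixed $\delta>0$, and bars may vanish. These authors proved qualitative stability for continuous loads on a compact sample space with convergent densities. We remove these assumptions and quantify the result. The optimal weight is locally Lipschitz in the load distribution, with an explicit constant, for a distance that does not exceed the quadratic Wasserstein distance. For this distance the order $1/\delta$ of the constant is exact. Along a weakly convergent sequence of distributions, optimal designs are stable if and only if the second moments converge, provided that the lower design bound is not itself feasible. Under a growth condition, which holds for almost every vector of specific weights, the errors in the optimal design and forces are at most linear in the Wasserstein distance; uniqueness of the optimum does not suffice for this. For loads with finite fourth moment, discretization by $N$ independent samples needs no positive lower bounds. Its error is $O_P(N^{-1/2})$ in the weight and, under the growth condition, in the design.

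**Key words** stochastic programming, stress constraints, topology optimization, quantitative stability, Wasserstein distance, discretization

## 1 Introduction

This paper deals with the lightest truss that carries a random load without excessive stress. The load distribution is known only approximately, and it is approximated again when the problem is discretized. If the stress constraints are imposed almost surely, arbitrarily small errors of this kind can have a large effect (Evgrafov *et al.* 2003). Evgrafov and Patriksson (2003) therefore replaced the constraints by a bound on a mean squared violation. Their main result (Theorem 4 there) says that limit points of optimal solutions to perturbed relaxed problems solve the limiting problem. It assumes a compact sample space, a continuous load, and measures whose densities converge almost everywhere. It gives no rate, and it excludes discrete approximations.

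We replace these assumptions by weak convergence and a condition on second moments. Apart from a trivial case, this condition is also necessary. We further prove a Lipschitz estimate for the optimal weight and, under a generic growth condition, a linear error bound for the optimal designs.

A design is a vector $x\in\mathbb R^m_+$ of bar volumes, and $\mathcal I(x)=\{i\mid x_i>0\}$ is its set of present bars. Under a load $f\in\mathbb R^n$, the bar forces (multiplied by the bar lengths) minimize the complementary energy:

$$(\mathcal C)_x(f)\quad\begin{cases}\min\limits_s\ \dfrac12\sum\limits_{i\in\mathcal I(x)}\dfrac{s_i^2}{x_i}\\[2mm] \text{s.t. }\ \sum_i s_ib_i=f,\qquad s_i=0\ \text{ for } i\notin\mathcal I(x).\end{cases}$$

This problem is feasible exactly when $f\in L(x):=\operatorname{span}\{b_i\mid i\in\mathcal I(x)\}$, and it then has a unique solution $s(x,f)$. With the conventions $0/0=0$ and $a/0=\infty$ for $a>0$, put

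$$\Phi(t,s)=\frac{[|s|-t]_+^2}{t},\qquad g(x,f)=\begin{cases}\sum_{i=1}^m\Phi(x_i,s_i(x,f)),&f\in L(x),\\ \infty,&\text{otherwise.}\end{cases}$$

For a load with distribution $\mu$, the relaxed problem reads

$$(\mathcal P^\delta_\mu)\quad\begin{cases}\min\limits_x\ w(x):=\rho^Tx\\ \text{s.t. }\ \underline x\le x,\qquad \Gamma_\mu(x):=\displaystyle\int g(x,f)\,\mu(\mathrm df)\le\delta .\end{cases}$$

Its data are as follows:

- $b_i^T$ is the $i$th row of the kinematic matrix $B$. The vectors $b_i$ are arbitrary, except that they span $\mathbb R^n$. If the full ground structure carries the loads, this is achieved by passing to their span.
- $\rho>0$ is the vector of specific weights. Evgrafov and Patriksson take $\rho=\mathbf 1$.
- $\underline x\ge0$ is the lower design bound, which may be zero.
- $\delta>0$ is the relaxation parameter.

Units are chosen so that the stress limit is one; the Young modulus does not affect the forces. We write $V(\mu)=\operatorname{val}(\mathcal P^\delta_\mu)$ for the optimal value, and $\mathcal M_2$ for the set of probability measures on $\mathbb R^n$ with finite second moment.

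## 2 The search for a suitable distance

The quantitative theory of stochastic programs compares two measures through the uniform distance between the corresponding expectation functions (Rachev and Römisch 2002; Liu *et al.* 2014). Qualitative results exist for programs with equilibrium constraints (Cromvik and Patriksson 2010) and for locally bounded set-valued integrands (Le 2026). Tian and Royset (2025) treat discontinuous, locally bounded integrands by modifying the perturbed problem. Our integrand is not locally bounded, and the first example shows the consequence.

*Example 1 (Two-bar truss).* Let $b_1=e_1$, $b_2=e_2$, $\rho=\mathbf 1$, $\underline x=0$ and $\delta=1$. If $\mu$ is concentrated at $(2,0)$, the optimal design is $(1,0)$. If $\nu$ is concentrated at $(2,\eta)$ with $\eta>0$, then
$$\Gamma_\nu(1,z)-\Gamma_\mu(1,z)=[\eta-z]_+^2/z .$$
The uniform distance between the constraint functions is thus infinite on every neighbourhood of the optimum, however small $\eta$ is.

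The second example limits what can be expected for small $\delta$.

*Example 2 (One-bar truss).* Let $m=n=1$, $b_1=\rho=1$, $\underline x=0$ and $\delta<1/2$. Under $\mu_p$ the load equals $3$ with probability $p$, and $1$ otherwise. For $p$ near $2\delta$ the optimal design solves $p(3-x)^2=\delta x$. At $p=2\delta$ we obtain $V(\mu_p)=2$ and $\mathrm dV(\mu_p)/\mathrm dp=1/(5\delta)$.

Example 1 suggests adding a little material before the constraint functions are compared. We build this into the distance, but only for a single bar. For $t\ge0$ and $\theta\in\mathbb R^n$ let
$$\gamma_\mu(t,\theta)=\int\Phi(t,\theta^Tf)\,\mu(\mathrm df).$$
This function is non-increasing in $t$ and positively homogeneous in $(t,\theta)$. In analogy with the Lévy metric, define the *one-bar distance* $D(\mu,\nu)$ as the infimum of all $\eta>0$ such that

$$\gamma_\nu(t+\eta,\theta)\le\gamma_\mu(t,\theta)+\eta,\qquad \gamma_\mu(t+\eta,\theta)\le\gamma_\nu(t,\theta)+\eta \tag{1}$$

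for all $t\ge0$ and $\|\theta\|=1$. It is a pseudometric on $\mathcal M_2$, and (1) holds for every $\eta>D(\mu,\nu)$. We shall see that it is bounded by the Wasserstein distance
$$W_2(\mu,\nu)=\min\{(\mathbb E\|f-f'\|^2)^{1/2}\mid f\sim\mu,\ f'\sim\nu\}.$$

Sections 3 and 4 contain the tools and the existence of solutions. We then establish the following properties:

(i) the optimal weight is locally Lipschitz with respect to $D$ (Sect. 5, Theorem 1);

(ii) if $\underline x$ is infeasible, stability under weak convergence is equivalent to convergence of the second moments (Sect. 5, Theorem 2);

(iii) under a growth condition, valid for almost every $\rho$, optimal solutions change by $O(W_2)$ (Sect. 6, Theorem 3);

(iv) the measure can be discretized directly, without positive lower bounds (Sect. 7, Theorem 4).

Section 8 shows that the growth condition in (iii) cannot be omitted.

## 3 Auxiliary results

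Let $X=\operatorname{diag}(x)$ and $K(x)=B^TXB$. The range of $K(x)$ is $L(x)$, and the optimality conditions for $(\mathcal C)_x(f)$ give $s(x,f)=XBu$ whenever $K(x)u=f$.

Call $J\subset\{1,\dots,m\}$ a *basis* if $(b_j)_{j\in J}$ is a basis of $\mathbb R^n$. For such a statically determinate substructure, let $S_Jf$ be the solution of $B^Ts=f$ supported on $J$. Two constants of the ground structure enter our estimates:
$$\alpha=\max_{J,i}\|S_J^Te_i\|,\qquad \kappa=\max_{J,i}\|e_i-S_Jb_i\|_1 .$$

The first lemma is a known fact about weighted least squares (Dikin 1974; Ben-Tal and Teboulle 1990; see also Stewart 1989; Todd 1990). We include its short proof.

**Lemma 1.** *For every $x\ge0$ there is a convex combination $S(x)$ of the matrices $S_J$ such that $S(x)K(x)=XB$. In particular, $s(x,f)=S(x)f$ for $f\in L(x)$.*

*Proof.* Let $x>0$ and $S(x)=XBK(x)^{-1}$. The matrix $(B+te_if^T)^TXB=K(x)+tx_ifb_i^T$ has determinant $\det K(x)\,(1+t(S(x)f)_i)$. By the Cauchy–Binet formula and Cramer's rule, this determinant also equals
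$$\sum_J(\det B_J)^2\Big(\prod_{j\in J}x_j\Big)\big(1+t(S_Jf)_i\big),$$
where $B_J$ consists of the rows in the basis $J$. Comparing coefficients proves the claim. For $x\ge0$, take a limit point of $S(x+\varepsilon\mathbf 1)$ as $\varepsilon\downarrow0$. ∎

Continuity of the forces was studied by Petersson (2001) and Evgrafov *et al.* (2003). We need a version with constants that do not depend on the design.

**Lemma 2.** *Let $x,x^0\ge0$, $f\in L(x)$ and $f^0=K(x^0)u$. Then*
$$\|s(x,f)-s(x^0,f^0)\|_1\le m\alpha\|f-f^0\|+\kappa\sum_i|x_i-x_i^0|\,|b_i^Tu| .$$

*Proof.* Since $S(x)K(x)=XB$, the difference of the forces equals
$$S(x)(f-f^0)+(\mathrm{Id}-S(x)B^T)(X-X^0)Bu .$$
The bounds defining $\alpha$ and $\kappa$ pass to the convex combination $S(x)$. ∎

Next we list elementary properties of $g$. Put $\psi(\sigma)=[|\sigma|-1]_+^2$, so that $\Phi(t,s)=t\psi(s/t)$ for $t>0$. The derivative $\psi'$ is $2$-Lipschitz.

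**Lemma 3.**

(a) *The function $g$ is lower semicontinuous (l.s.c.) on $\mathbb R^m_+\times\mathbb R^n$.*

(b) *If $\lambda\ge1$, then $g(\lambda x,f)\le g(x,f)/\lambda$.*

(c) *For every $R>0$ there is $c_R>0$ such that $g(x,f)\ge c_R\|f\|^2-R$ whenever $\|x\|_1\le R$.*

(d) *Let $f\in L(x)$, $s=s(x,f)$ and $j\in\mathcal I(x)$. Then*
$$\frac{\partial g}{\partial x_j}(x,f)=\psi\Big(\frac{s_j}{x_j}\Big)-\frac{s_j\;s_j(x,q)}{x_j^2},\qquad q=2\sum_i\operatorname{sgn}(s_i)[|s_i|-x_i]_+\,b_i . \tag{2}$$

*Proof.* (a) Let $(x^k,f^k)\to(x,f)$, and let $g(x^k,f^k)$ have a finite limit $a$. By Lemma 1 the forces are bounded, so a subsequence of them tends to some $s$ with $B^Ts=f$. As $\Phi$ is l.s.c., $\sum_i\Phi(x_i,s_i)\le a$. Hence $s_i=0$ whenever $x_i=0$, and $f\in L(x)$. Lemma 2 now gives $s=s(x,f)$.

(b) We have $s(\lambda x,f)=s(x,f)$ and $\Phi(\lambda t,s)\le\Phi(t,s)/\lambda$.

(c) Combine $\Phi(t,s)\ge s^2/(2t)-t$ with $\|s\|_1^2\le R\sum_is_i^2/x_i$ and $\|f\|\le\|s\|_1\max_i\|b_i\|$.

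(d) Among designs with the same present bars, the range of $K=K(x)$ is fixed. The pseudoinverse $K^+$ is therefore smooth, with $\partial K^+/\partial x_j=-K^+b_jb_j^TK^+$. Differentiate
$$g(x,f)=\sum_{i\in\mathcal I(x)}x_i\,\psi(b_i^TK^+f), \tag{3}$$
and use $q=\sum_{i\in\mathcal I(x)}x_i\psi'(s_i/x_i)b_i$ and $b_j^TK^+q=s_j(x,q)/x_j$. ∎

Added material redistributes the forces, and it can raise the stress in some bars. The next lemma, on which the main theorem rests, bounds this effect uniformly over all designs and loads. The bound holds even if only two thirds of the added material is counted when the stresses are evaluated. The remaining third will absorb the change of measure.

We use the decomposition $\Phi(t,s)=s^2/t-H(t,s)$, where $H(t,s)=s^2/t$ for $|s|\le t$ and $H(t,s)=2|s|-t$ otherwise. On $\mathbb R_+\times\mathbb R$,
$$|H(t,s)-H(t',s')|\le|t-t'|+2|s-s'| . \tag{4}$$

**Lemma 4.** *Let $x\ge0$, $f\in\mathbb R^n$, $\varepsilon>0$ and $s'=s(x+3\varepsilon\mathbf 1,f)$. Then*
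$$\sum_i\Phi(x_i+2\varepsilon,s_i')\le g(x,f)+m(2+6\kappa^2)\varepsilon .$$

*Proof.* We may assume that $f\in L(x)$. Let $s=s(x,f)$, $u=K(x+3\varepsilon\mathbf 1)^{-1}f$ and $\sigma=Bu$. Then $s_i'=(x_i+3\varepsilon)\sigma_i$, and
$$\sum_is_i\sigma_i=f^Tu=\sum_i(x_i+3\varepsilon)\sigma_i^2 .$$
Summing the inequalities $s_i^2/x_i\ge2s_i\sigma_i-x_i\sigma_i^2$ gives $\sum_is_i^2/x_i\ge\sum_i(x_i+6\varepsilon)\sigma_i^2$. Moreover,
$$\frac{(x_i+3\varepsilon)^2}{x_i+2\varepsilon}=x_i+4\varepsilon+\frac{\varepsilon^2}{x_i+2\varepsilon}\le x_i+\frac92\varepsilon .$$
Consequently,
$$\sum_i\frac{(s_i')^2}{x_i+2\varepsilon}-\sum_i\frac{s_i^2}{x_i}\le-\frac32\varepsilon\sum_i\sigma_i^2 . \tag{5}$$
Lemma 2 with $x^0=x+3\varepsilon\mathbf 1$ yields $\|s-s'\|_1\le3\kappa\varepsilon\|\sigma\|_1$. Hence, by (4),
$$\sum_iH(x_i,s_i)-\sum_iH(x_i+2\varepsilon,s_i')\le2m\varepsilon+6\kappa\varepsilon\sum_i|\sigma_i| . \tag{6}$$
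Add (5) and (6), and use $6\kappa|\sigma_i|-\frac32\sigma_i^2\le6\kappa^2$. ∎

Finally we compare $D$ with more familiar quantities. Let
$$D_1(\mu,\nu)=\sup_{\|\theta\|=1}\big|\,\|\theta^Tf\|_{L^2(\mu)}-\|\theta^Tf\|_{L^2(\nu)}\big|,$$
$$D_2(\mu,\nu)=\sup_{\|\theta\|=1,\ a\ge0}\Big|\int[|\theta^Tf|-a]_+\,(\mu-\nu)(\mathrm df)\Big| .$$

**Lemma 5.** *On $\mathcal M_2$ we have $D\le W_2$ and $D\le2(D_1+D_2)$.*

*Proof.* We use the inequality $(a+b)^2/(t+\tau)\le a^2/t+b^2/\tau$, valid for $t\ge0$ and $\tau>0$. It gives
$$\Phi(t+\eta,s')\le\Phi(t,s)+(s'-s)^2/\eta .$$
Integration over an optimal coupling proves (1) for every $\eta>W_2$.

For the second bound, let $p$ and $p'$ be the norms of $\theta^Tf$ in $L^2(\mu)$ and $L^2(\nu)$, and let $\tau>D_1$. Then $(p')^2/(t+\tau)\le p^2/t+\tau$. For $t>0$ we have $H(t,s)=\frac2t\int_0^t[|s|-a]_+\,\mathrm da$. Together with (4), this implies
$$\int H(t+\tau,\theta^Tf)\,\mathrm d\nu\ge\int H(t,\theta^Tf)\,\mathrm d\mu-\tau-2D_2 .$$
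Thus $\gamma_\nu(t+\tau,\theta)\le\gamma_\mu(t,\theta)+2\tau+2D_2$. By monotonicity and symmetry, (1) holds with $\eta=2\tau+2D_2$. ∎

## 4 Existence of solutions

The following facts correspond to Theorem 1 and Remark 1 of Evgrafov and Patriksson (2003). They also show that nothing is lost by working in $\mathcal M_2$.

**Proposition 1.** *The problem $(\mathcal P_\mu^\delta)$ is feasible if and only if $\mu\in\mathcal M_2$. In that case its feasible set is closed, it has an optimal solution, and every optimal solution $x\ne\underline x$ satisfies $\Gamma_\mu(x)=\delta$.*

*Proof.* Necessity follows from Lemma 3(c). If $\mu\in\mathcal M_2$, then $\Gamma_\mu(\mathbf 1)<\infty$, and a large multiple of $\mathbf 1$ is feasible by Lemma 3(b). Lemma 3(a) and Fatou's lemma show that $\Gamma_\mu$ is l.s.c. Since $\rho>0$, the minimum is attained.

By (3) and dominated convergence, $\Gamma_\mu$ is continuous in the positive components of a feasible design. If $\Gamma_\mu(x)<\delta$ and $x_j>\underline x_j$, we can therefore decrease $x_j$, so $x$ is not optimal. ∎

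## 5 Lipschitz continuity with respect to the probability measure

We now prove the main result: the one-bar distance controls every truss. Put $\beta=3m\alpha(1+2\kappa^2)$.

**Theorem 1.** *Let $\mu,\nu\in\mathcal M_2$ and $\eta=D(\mu,\nu)\le W_2(\mu,\nu)$. For every $x\ge0$,*
$$\Gamma_\nu(x+3\alpha\eta\mathbf 1)\le\Gamma_\mu(x)+\beta\eta . \tag{7}$$
*The map*
$$T_\eta x=(1+\beta\eta/\delta)(x+3\alpha\eta\mathbf 1)$$
*sends the feasible set of each of the problems $(\mathcal P^\delta_\mu)$, $(\mathcal P^\delta_\nu)$ into that of the other, and*
$$|V(\mu)-V(\nu)|\le\Big(3\alpha\,w(\mathbf 1)+\frac\beta\delta\max\{V(\mu),V(\nu)\}\Big)D(\mu,\nu). \tag{8}$$

*Proof.* First take $\eta>D(\mu,\nu)$ and $\varepsilon=\alpha\eta$. Let $a_i^T$ be the rows of $S(x+3\varepsilon\mathbf 1)$. Since $\|a_i\|\le\alpha$, homogeneity and monotonicity turn (1) into
$$\gamma_\nu(t+\varepsilon,a_i)\le\gamma_\mu(t,a_i)+\varepsilon,\qquad t\ge0 .$$
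Using this and then Lemma 4, we obtain
$$\begin{aligned}\Gamma_\nu(x+3\varepsilon\mathbf 1)&=\sum_i\gamma_\nu(x_i+3\varepsilon,a_i)\le\sum_i\gamma_\mu(x_i+2\varepsilon,a_i)+m\varepsilon\\&\le\Gamma_\mu(x)+m(3+6\kappa^2)\varepsilon .\end{aligned}$$
This is (7). It extends to $\eta=D(\mu,\nu)$ because $\Gamma_\nu$ is l.s.c.

The claim about $T_\eta$ follows from (7), Lemma 3(b) and symmetry. It implies
$$(1-\beta\eta/\delta)V(\nu)\le\frac{V(\nu)}{1+\beta\eta/\delta}\le V(\mu)+3\alpha\eta\,w(\mathbf 1). \tag{9}$$
Exchanging $\mu$ and $\nu$ completes the proof of (8). ∎

*Remark 1.* By (9), $V$ is bounded on $D$-bounded sets, so (8) is a Lipschitz estimate on each of them. If $x$ is optimal for an approximate measure $\nu$, then $T_\eta x$ is feasible for the true measure $\mu$. As $\eta\to0$, it lies within $O(\eta)$ of $x$, and its weight is within $O(\eta)$ of $V(\mu)$.

*Example 3 (Example 2 revisited).* Here $D_1(\mu_p,\mu_{p'})=|\sqrt{1+8p}-\sqrt{1+8p'}|\le4|p-p'|$ and $D_2(\mu_p,\mu_{p'})=2|p-p'|$, so $D\le12|p-p'|$. Near $p=2\delta$, where $V=2$, any Lipschitz constant with respect to $D$ is therefore at least $1/(60\delta)$. Neither the power of $D$ nor the power of $\delta$ in (8) can be improved.

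The distance $D$ can in turn be recovered from optimal weights, up to a factor depending only on $n$. Call a ground structure *orthonormal* if $m=n$, the $b_i$ are orthonormal and $\rho=\mathbf 1$. For $n\le3$ this is one node held by perpendicular bars.

**Proposition 2.** *For $\mu,\nu\in\mathcal M_2$, let $\widehat D(\mu,\nu)$ be the infimum of all $\eta>0$ such that*
$$\operatorname{val}(\mathcal P_\nu^{\delta+\eta})\le\operatorname{val}(\mathcal P_\mu^\delta)+\eta,\qquad\operatorname{val}(\mathcal P_\mu^{\delta+\eta})\le\operatorname{val}(\mathcal P_\nu^\delta)+\eta$$
*for all orthonormal ground structures, all $\underline x\ge0$ and all $\delta>0$. Then $D\le\widehat D\le3nD$.*

*Proof.* These structures have $\alpha=1$ and $\kappa=0$, so (7) gives the upper bound.

Conversely, let $\eta$ be admissible in the definition of $\widehat D$. Let $\|\theta\|=1$, $t\ge0$ and $\gamma_\mu(t,\theta)<\delta<\infty$. Choose an orthonormal structure with $b_1=\theta$; for it, $\Gamma_\mu(x)=\sum_i\gamma_\mu(x_i,b_i)$. For large $R$, the lower bound $\underline x=(t,R,\dots,R)$ is feasible in $(\mathcal P_\mu^\delta)$. Hence some $x\ge\underline x$ satisfies $w(x)\le w(\underline x)+\eta$ and $\Gamma_\nu(x)\le\delta+\eta$. Then $x_1\le t+\eta$, and so $\gamma_\nu(t+\eta,\theta)\le\delta+\eta$. Letting $\delta\downarrow\gamma_\mu(t,\theta)$ and using symmetry gives (1). ∎

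We can now determine exactly when the relaxation is stable.

**Theorem 2.** *Let $\mu_k,\mu\in\mathcal M_2$, let $\mu_k\to\mu$ weakly, and let $x^k$ solve $(\mathcal P^\delta_{\mu_k})$. Consider the statements*

(a) $\int\|f\|^2\mathrm d\mu_k\to\int\|f\|^2\mathrm d\mu$;

(b) $D(\mu_k,\mu)\to0$;

(c) $V(\mu_k)\to V(\mu)$;

(d) *the sequence $\{x^k\}$ is bounded, and all its limit points solve $(\mathcal P_\mu^\delta)$.*

*Then* (a)⇒(b)⇒(c)⇒(d). *If $\Gamma_\mu(\underline x)>\delta$, all four are equivalent. Under* (d), *along any subsequence with $x^k\to x^*$ we have $s(x^k,\cdot)\to s(x^*,\cdot)$, both $\mu$-a.s. and in $L^2(\mu)$.*

*Proof.* Weak convergence together with (a) is equivalent to convergence in $W_2$ (Villani 2009, Theorem 6.9). So (a) implies (b) by Lemma 5, and (b) implies (c) by (8) and (9).

Denote the second moments by $M_k$ and $M$. Weak convergence gives $\liminf M_k\ge M$. Under either (c) or (d) there is $R$ with $\|x^k\|_1\le R$ for all $k$. Consider a subsequence with $x^k\to x^*$. The law of $(x^k,f)$ under $\mu_k$ converges weakly to the law of $(x^*,f)$ under $\mu$. By Lemma 3, the function $g(x,f)-c_R\|f\|^2+R$ is l.s.c. and non-negative for $\|x\|_1\le R$. The portmanteau theorem therefore yields, along the subsequence,
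$$\Gamma_\mu(x^*)+c_R\big(\limsup M_k-M\big)\le\delta . \tag{10}$$
In particular $x^*$ is feasible. Under (c) its weight is $V(\mu)$, which proves (d).

Suppose that (d) holds and (a) fails. Choose the subsequence so that $M_k\ge M+\tau$ for some $\tau>0$. Then $x^*$ is optimal, and (10) gives $\Gamma_\mu(x^*)<\delta$. By Proposition 1, $x^*=\underline x$, which is impossible if $\Gamma_\mu(\underline x)>\delta$.

Finally, $\mu(L(x^*))=1$, and $L(x^*)\subset L(x^k)$ for large $k$ in the subsequence. Lemma 2 gives $\|s(x^k,f)-s(x^*,f)\|\le C\|x^k-x^*\|\,\|f\|$ on $L(x^*)$, with $C$ independent of $k$ and $f$. ∎

*Remark 2.* Let the load be a continuous function on a compact metric space, and let $\mathrm P_k\to\mathrm P$ weakly on that space. Then the load distributions converge weakly and satisfy (a). Thus Theorem 4 of Evgrafov and Patriksson (2003) holds without any assumption on densities. For $\underline x=0$, the condition $\Gamma_\mu(\underline x)>\delta$ says that the load is non-zero with positive probability, which is their standing assumption (B2).

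## 6 Rate of convergence of optimal solutions

Fix $\mu\in\mathcal M_2$, $\delta$ and $\underline x$. We use the following growth condition at a feasible design $x^*$:

(G) there is $c>0$ such that every $x$ feasible in $(\mathcal P_\mu^\delta)$ satisfies
$$w(x)-w(x^*)\ge c\min\Big\{1,\ \|x-x^*\|^2+\sum_{i\notin\mathcal I(x^*)}x_i\Big\}.$$

It implies that $x^*$ is the unique optimal design. The condition is generic; for its quadratic part we follow the argument of Bolte *et al.* (2009, Proposition 8).

**Proposition 3.** *For Lebesgue-almost every $\rho\in(0,\infty)^m$, condition* (G) *holds at the optimal design.*

*Proof.* The feasible set $F$ does not depend on $\rho$. The function $v(\rho)=\min_{x\in F}\rho^Tx$ is finite and concave, and every minimizer is a supergradient. By Alexandrov's theorem (Rockafellar and Wets 1998, Theorem 13.51), $v$ has a second-order expansion at almost every $\rho$. At such a point the minimizer is $x^*=\nabla v(\rho)$, and there are $A,h_0>0$ with
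$$(\rho+h)^Tx\ge v(\rho+h)\ge(\rho+h)^Tx^*-A\|h\|^2,\qquad x\in F,\ \|h\|\le h_0 .$$
Choosing $h=-\min\{1/(2A),\,h_0/\|x-x^*\|\}(x-x^*)$ gives
$$\rho^T(x-x^*)\ge\min\{\|x-x^*\|^2/(4A),\ Ah_0^2\}. \tag{11}$$

Let $N_i$ be the Borel set of those $\rho$ for which $\partial v/\partial\rho_i=0$ and $v(\rho-\tau e_i)<v(\rho)$ for all $\tau\in(0,\rho_i)$. By concavity, a line parallel to $e_i$ contains at most one point of $N_i$. Hence $N_i$ is a null set. If $\rho\notin N_i$ and $x_i^*=0$, then $v(\rho-\tau_ie_i)\ge v(\rho)$ for some $\tau_i>0$. This means that $\rho^T(x-x^*)\ge\tau_ix_i$ on $F$. Averaging these inequalities and (11) gives (G). ∎

Theorem 1 and (G) immediately give an error of order $D^{1/2}$ in the design. The usual way to a linear rate is to show that the perturbation has a small Lipschitz constant (Bonnans and Shapiro 2000, Sect. 4.4). By Example 1 this fails in the volumes of the absent bars, so we shall keep those volumes fixed.

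Assume (G), and let $I=\mathcal I(x^*)$. Write designs as $(y,z)$, where $y$ contains the components in $I$. Thus $x^*=(y^*,0)$, and the lower bound on $z$ is zero. Fix a closed ball $U$ of positive vectors centred at $y^*$, and let $\Pi$ be the orthogonal projection onto $L(x^*)$. Put
$$\ell(y,f)=g((y,0),\Pi f),\qquad\varphi_\nu(y)=\int\ell(y,f)\,\nu(\mathrm df),\qquad\varphi=\varphi_\mu=\Gamma_\mu(\cdot,0).$$
Let $h$ denote $\ell$ or one of the derivatives $\partial\ell/\partial y_j$. By (3), $h(y,0)=0$, and for $y,y'\in U$,
$$|h(y,f)-h(y',f')|\le C\|f\|^2\|y-y'\|+C(\|f\|+\|f'\|)\|f-f'\| . \tag{12}$$
In particular, $\varphi_\nu$ has a Lipschitz gradient on $U$ for every $\nu\in\mathcal M_2$. Here and below, $C$ denotes constants that depend only on $U$ and the data of $(\mathcal P_\mu^\delta)$. Define
$$\Delta(\nu)=D(\mu,\nu)+\sup_U\big(|\varphi_\nu-\varphi|+\|\nabla\varphi_\nu-\nabla\varphi\|\big).$$

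**Lemma 6.** *Assume* (G). *If $\nu\in\mathcal M_2$ and $\Delta=\Delta(\nu)$ is sufficiently small, then every solution $x$ of $(\mathcal P_\nu^\delta)$ satisfies $\|x-x^*\|\le C\Delta$.*

*Proof.* Write $x=(\bar y,z)$ and $r=\|\bar y-y^*\|$.

*Step 1: first bounds.* By Theorem 1, $w(x)\le w(x^*)+C\Delta$, and some design feasible in $(\mathcal P^\delta_\mu)$ lies within $C\Delta$ of $x$. Applying (G) to that design gives
$$\|z\|\le C\Delta,\qquad r\le C\Delta^{1/2}. \tag{13}$$
If $x^*=\underline x$, then $x-x^*\ge0$ and $w(x-x^*)\le C\Delta$, and the proof is complete.

Otherwise fix $j$ with $x_j^*>\underline x_j$. Then $j\in I$, and $\varphi(y^*)=\delta$ by Proposition 1. Moreover,
$$\frac{\partial\varphi}{\partial y_j}(y^*)<0. \tag{14}$$
If this were false, then $\varphi(y^*-\tau e_j)\le\delta+o(\tau)$ as $\tau\downarrow0$. By Lemma 3(b), multiplying $x^*-\tau e_j$ by $1+o(\tau)$ would give a feasible design lighter than $x^*$.

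*Step 2: the effect of the thin bars.* Keep $z$ fixed and put $\Lambda(y)=\Gamma_\nu(y,z)-\varphi(y)$. We claim that, for $y,y'\in U$,
$$\Lambda(y)\ge-C\Delta,\qquad|\Lambda(y)-\Lambda(y')|\le C\Delta\|y-y'\| . \tag{15}$$

Inequality (1) with $t=1$ shows that $\int\|f\|^2\mathrm d\nu\le C$. For a unit vector $\theta\perp L(x^*)$ we have $\gamma_\mu(0,\theta)=0$. So (1) gives $\int[|\theta^Tf|-\eta]_+^2\,\mathrm d\nu\le\eta^2$ for all $\eta>D(\mu,\nu)$, and hence $\|\theta^Tf\|_{L^2(\nu)}\le2\Delta$. With $\omega(f)=\|f-\Pi f\|+\|z\|\,\|f\|$, the Cauchy–Schwarz inequality and (13) now yield
$$\int\|f\|\,\omega(f)\,\nu(\mathrm df)\le C\Delta . \tag{16}$$

Let $y\in U$ and $f\in L(y,z)=L(x)$; this subspace has full $\nu$-measure. Put $s=s((y,z),f)$ and $s^0=s((y,0),\Pi f)$, and let $q$ and $q^0$ be the corresponding vectors in (2). Since $K(y,0)^+$ is bounded on $U$, Lemma 2 gives $\|s-s^0\|\le C\omega(f)$.

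Each map $a\mapsto\operatorname{sgn}(a)[|a|-t]_+$ is $1$-Lipschitz and vanishes at zero, and $s^0_i=0$ for $i\notin I$. Therefore $\|q-q^0\|\le C\omega(f)$ and $\|q\|+\|q^0\|\le C\|f\|$. A second application of Lemma 2 gives
$$\|s((y,z),q)-s((y,0),q^0)\|\le C\omega(f).$$
By Lemma 1, all four force vectors have norm at most $C\|f\|$. Dropping the non-negative terms with $i\notin I$ from $g$, we find
$$g((y,z),f)\ge\ell(y,f)-C\|f\|\omega(f).$$
From (2) we find
$$\|\nabla_yg((y,z),f)-\nabla_y\ell(y,f)\|\le C\|f\|\omega(f).$$
Thus $g((\cdot,z),f)-\ell(\cdot,f)$ has Lipschitz constant $C\|f\|\omega(f)$ on $U$. Integration with respect to $\nu$, together with (16) and the definition of $\Delta$, proves (15).

*Step 3: exchange of the thick bars.* By (13) and (14), there is $t$ with $|t|\le Cr$ and $\varphi(\bar y+te_j)=\delta$. For small $\Delta$, the points $\bar y+te_j$ and $y^*-te_j$ lie in $U$ and satisfy the lower bounds.

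The design $(\bar y+te_j,0)$ is thus feasible in $(\mathcal P_\mu^\delta)$. Hence $w(x^*)\le w(x)+\rho_jt$, and $t\ge-C\Delta$. On the other hand, $\varphi(\bar y)\le\delta-\Lambda(\bar y)\le\delta+C\Delta$, so (14) gives $t\le C\Delta$. Therefore $|t|\le C\Delta$.

Since $\varphi(y^*)=\varphi(\bar y+te_j)$ and $\nabla\varphi$ is Lipschitz,
$$\begin{aligned}\varphi(y^*-te_j)-\varphi(\bar y)&=[\varphi(y^*-te_j)-\varphi(y^*)]+[\varphi(\bar y+te_j)-\varphi(\bar y)]\\&\le C|t|(r+|t|).\end{aligned}$$
Combining this with (15) and $\Gamma_\nu(\bar y,z)\le\delta$, we obtain
$$\Gamma_\nu(y^*-te_j,z)\le\delta+C\Delta(r+\Delta).$$
By Lemma 3(b), the design $(y^*-te_j,z)$ becomes feasible in $(\mathcal P^\delta_\nu)$ when multiplied by $1+C\Delta(r+\Delta)$. The optimality of $x$ then gives $w(\bar y,z)\le w(y^*-te_j,z)+C\Delta(r+\Delta)$. As $w$ is linear, this says that
$$w(\bar y+te_j,0)-w(x^*)\le C\Delta(r+\Delta).$$
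Condition (G) and $|t|\le C\Delta$ now imply $r^2\le C\Delta(r+\Delta)$. Hence $r\le C\Delta$, which with (13) proves the lemma. ∎

**Theorem 3.** *Let $\mu\in\mathcal M_2$, and assume* (G), *as is the case for almost every $\rho$. There are $C,\eta_0>0$ such that, for every $\nu\in\mathcal M_2$ with $W_2(\mu,\nu)\le\eta_0$ and every solution $x$ of $(\mathcal P_\nu^\delta)$,*
$$\|x-x^*\|+\big(\mathbb E\|s(x,f')-s(x^*,f)\|^2\big)^{1/2}\le C\,W_2(\mu,\nu).$$
*Here $(f,f')$ is any optimal coupling of $\mu$ and $\nu$.*

*Proof.* If $W_2(\mu,\nu)\le1$, then Lemma 5, (12) and the Cauchy–Schwarz inequality give $\Delta(\nu)\le CW_2(\mu,\nu)$. Lemma 6 bounds the first term. Lemma 2, with $x^0=x^*$ and $u=K(x^*)^+f$, then bounds the second. ∎

The linear rate is the best possible. If the load in Example 1 is moved to $(2+\eta,0)$, the optimal design satisfies $x_1+\sqrt{x_1}=2+\eta$, so it moves by $2\eta/3+o(\eta)$.

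## 7 Discretization

Because discrete measures have no densities, Evgrafov and Patriksson (2003, Sect. 7) regarded a direct discretization as apparently impossible, and they first imposed a positive lower bound on the design. Our results make this step unnecessary. If the mass of each cell of a partition of the load space is moved to a point of that cell, then $W_2$ is at most the largest cell diameter, and Theorems 1 and 3 apply.

For random sampling, the use of $D$ in place of $W_2$ gives a rate whose exponent does not depend on $n$. We write $O_P(N^{-1/2})$ for quantities that remain bounded in probability after multiplication by $N^{1/2}$.

**Theorem 4.** *Let $\mu_N$ be the empirical measure of $N$ independent samples from $\mu\in\mathcal M_2$, and let $x^N$ solve $(\mathcal P^\delta_{\mu_N})$. Almost surely, statements* (a)–(d) *of Theorem 2 hold. If $\int\|f\|^4\mathrm d\mu<\infty$, then*
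$$V(\mu_N)-V(\mu)=O_P(N^{-1/2}).$$
*If in addition* (G) *holds, then $\|x^N-x^*\|=O_P(N^{-1/2})$.*

*Proof.* By the strong law of large numbers, almost surely $\mu_N\to\mu$ weakly and the second moments converge. So Theorem 2 applies.

For the rates we use the fact that $\sup_{h\in\mathcal F}|\int h\,\mathrm d(\mu_N-\mu)|=O_P(N^{-1/2})$ for the following classes $\mathcal F\subset L^2(\mu)$:

- pointwise measurable Vapnik–Chervonenkis (VC) classes with a square-integrable envelope (van der Vaart 1998, Theorem 19.14 and Lemma 19.15);
- classes that are Lipschitz in a bounded finite-dimensional parameter, with a square-integrable Lipschitz constant (van der Vaart 1998, Example 19.7).

The functions defining $D_2$ are maxima of three affine functions. They therefore form a VC class, which is continuous in its parameters and has the envelope $\|f\|$. Hence $D_2(\mu_N,\mu)=O_P(N^{-1/2})$.

Let $\Sigma$ and $\Sigma_N$ be the second moment matrices of $\mu$ and $\mu_N$. We may assume that $\Sigma\neq0$; let $\lambda$ be its smallest positive eigenvalue. Almost surely both measures are concentrated on the range of $\Sigma$, so
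$$D_1(\mu_N,\mu)\le\lambda^{-1/2}\|\Sigma_N-\Sigma\|=O_P(N^{-1/2}).$$
Lemma 5 and Theorem 1 give the rate for the weight.

By (12), the functions $\ell(y,\cdot)$ and $\partial\ell(y,\cdot)/\partial y_j$, $y\in U$, form classes of the second kind. Thus $\Delta(\mu_N)=O_P(N^{-1/2})$, and Lemma 6 gives the rate for the design. ∎

## 8 Analytical example

We show that Theorem 3 fails if (G) is replaced by uniqueness of the optimal design. Let $\rho=\mathbf 1$, $\underline x=0$, $\delta=4/3$, and
$$b_1=e_1,\qquad b_2=e_2,\qquad b_3=e_1+e_2+e_3,\qquad b_4=e_1+e_2-e_3 .$$
In suitable coordinates, this is a node in the plane held by three unit bars $60^\circ$ apart. The middle bar is halved by a second node, which is guided along it.

Let $f$ be uniformly distributed on $\{2e_1,\,2e_2,\,2e_1-2e_2\}$, and let $\xi$ be an independent symmetric random sign. Let $\mu_\eta$ be the law of $f+\xi\eta e_3$, so that $W_2(\mu_\eta,\mu_0)\le\eta$.

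**Proposition 4.** *The unique solution of $(\mathcal P^\delta_{\mu_0})$ is $x^*=(1,1,0,0)$. There is $c>0$ such that, for small $\eta>0$, every solution $x$ of $(\mathcal P^\delta_{\mu_\eta})$ satisfies $x_3+x_4\ge c\,\eta^{2/3}$.*

*Proof.* The vector $\sigma^*=Bf$ takes the values $(2,0,2,2)$, $(0,2,2,2)$ and $(2,-2,0,0)$. For $a\in\{0,\pm2\}$, the function
$$\chi(\sigma,a)=\psi(\sigma)-a\sigma+\tfrac34a^2$$
is $\psi$ minus its tangent at $a$, so $0\le\chi(\sigma,a)\le(\sigma-a)^2$. For $a=\pm2$, a check of the three pieces of $\psi$ also gives $\chi(\sigma,a)\ge(\sigma-a)^2/2$.

Let $\Gamma_{\mu_\eta}(x)<\infty$, let $s$ be the forces, and put $\sigma_i=s_i/x_i$ for the present bars. We have $\mathbb E(\sigma_i^*)^2=8/3$ for each $i$, and $\mathbb E\,s^T\sigma^*=\mathbb E\|f\|^2=16/3$. Therefore
$$Q(x):=\mathbb E\sum_{i\in\mathcal I(x)}x_i\chi(\sigma_i,\sigma_i^*)=\big(\Gamma_{\mu_\eta}(x)-\delta\big)+2\big(w(x)-2\big). \tag{17}$$

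Let $\eta=0$. Since $\Gamma_{\mu_0}(x^*)=\delta$ and $Q\ge0$, the design $x^*$ is optimal, and every optimal $x$ has $Q(x)=0$. Under the third load this forces $s_1=2x_1$ and $s_2=-2x_2$. Equilibrium gives $s_1-s_2=4$, so $x_1+x_2=2$ and $x_3=x_4=0$. Then $s_1=2$, and $x=x^*$.

Now let $\eta>0$ be small, let $\tau=\eta^{2/3}$, and consider the design $(1-\tau,1-\tau,\tau,\tau)$ of weight $2$. Its stiffness matrix is block diagonal, with blocks $\mathrm{Id}+O(\tau)$ and $2\tau$. So $\sigma_i-\sigma_i^*$ is $O(\tau)$ for $i=1,2$, and $O(\tau+\eta/\tau)$ for $i=3,4$. Thus
$$Q=O(\tau^2+\eta^2/\tau)=O(\eta^{4/3}).$$
By (17) and Lemma 3(b), $V(\mu_\eta)\le2+O(\eta^{4/3})$. Using (17) again, we get $Q(x)=O(\eta^{4/3})$ for every optimal $x$.

Finally, equilibrium requires $s_3-s_4=\xi\eta$. For $f=2e_1$ and at least one value of $\xi$, it follows that
$$|s_3-2x_3|+|s_4-2x_4|\ge|\xi\eta-2(x_3-x_4)|\ge\eta .$$
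This load case has probability $1/6$. The Cauchy–Schwarz inequality and the lower bound on $\chi$ give $\eta^2\le12(x_3+x_4)Q(x)$, which proves the claim. ∎

## 9 Conclusions

For fixed $\delta>0$, the relaxation of Evgrafov and Patriksson needs neither densities nor bounded loads to be stable. Its optimal weight is locally Lipschitz on $\mathcal M_2$. Given a bound on the modelling error, the map $T_\eta$ turns an optimal design for an approximate distribution into a feasible and nearly optimal design for the true one. The optimal designs themselves obey a linear error bound for almost every vector of specific weights, although, as Sect. 8 shows, not for every one.

All results concern global optima. The constants $\alpha$ and $\kappa$ can be large for nearly degenerate geometries, and we have not determined the best dependence on them. The order $1/\delta$ has been shown to be exact for $D$ only, not for $W_2$. Unilateral constraints would need a different argument, because the forces are then no longer linear in the load.
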